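\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\CMC}{\textsc{CMC}}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\LARGE\bfseries Calendar-Matched Calibration:\\[3pt]
Unknown Recurrence Is Nearly Free\\[3pt] in Sequential Conformal Prediction\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The accuracy of a sequential prediction interval depends on the weights given
to past scores. If conditions recur at unknown and irregular lags, the best
weights may lie anywhere in a simplex whose dimension grows with the sample.
We show that they can be matched at almost no cost. From a window of $n$
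scores, \emph{Calendar-Matched Calibration} (\CMC) returns a cutoff for any
given target time. Its coverage error, conditional on the entire past, is at
most $\kappa$ times the bias-plus-noise bound of the best nonnegative weighting
of the lags up to $n/\kappa$. The factor $\kappa$ is $O(\log^7n)$ in
quasi-polynomial time, and $O(n^\eta)$ in polynomial time for every fixed
$\eta>0$. The rule is given no state or period, and the bound holds under
arbitrary dependence. The proof shows that every probability distribution on
lags can be replaced by an extrapolated average over a generalized arithmetic
progression of low rank. As a consequence, once the window is long enough,
knowing the recurrence pattern improves the minimax coverage error by a factor
of at most $O(\kappa\log n)$. Nonnegativity is essential: competing with signed
weights costs a factor $n^{1/4-o(1)}$.
\end{abstract}

\section{Introduction}

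Conformal prediction turns past prediction errors into an interval that is
valid for exchangeable data \citep{vovk}. For time series, \citet{barber}
replace the empirical quantile by a weighted one and bound the resulting loss
of coverage. Their weights are fixed in advance, and the bound is useful only
if they fall on observations that resemble the target.

Choosing the weights from data is well understood when resemblance means
recency. \citet{arw} compete with the best rolling window at a given time,
\citet{halkiewicz} finds the optimal window under local stationarity, and
\citet{liang} obtain minimax cumulative errors under change points and drift.
These results treat every change in the score distribution as new. They give
no consistency for a pattern as simple as two alternating distributions.

Retrieval methods look further back for similar conditions
\citep{hopcpt,rccp,rarecp}. Our starting point is the State-Matched Sequence
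Conformal Prediction (SMSCP) of \citet{smscp}, who pose the problem of
conditions that recur at nonadjacent times in an unknown pattern. SMSCP
calibrates on times whose state is close to that of the target. Its
full-history guarantee contains a discrepancy $\Delta_t$ that measures what the
state leaves out, and the method has no control over this term. The user must
supply a good state; in their bike-demand study, the daily and weekly lags are
entered by hand. Aggregating many matching rules avoids that choice, but the
resulting guarantees are asymptotic averages over time \citep{biau,lugosi}. An
average can hide complete failure at a rare phase of a cycle.

We ask whether the relevant lags can be learned, with a guarantee at every
target time and at the rate available to someone who knows them. The closest
work is the adaptive filtering theory of \citet{jn} and \citet{hjno}. They
estimate a signal at one point in Gaussian noise and compete with an unknown
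real filter $w$. Their bounds exceed that of the oracle by a power of
$\sqrt n\,\|w\|_2$, and \citet{hjno} show that a power is necessary. For $m$
equally weighted lags this quantity is $\sqrt{n/m}$, so the loss is polynomial
whenever recurrences are sparse. Sharper bounds are available for
\emph{average} squared error near a shift-invariant subspace
\citep{ohjn,ostrovskii}.

We show that the polynomial loss disappears when the oracle weights are
nonnegative, as conformal weights are. \textbf{Calendar-Matched Calibration}
(\CMC) searches only over \emph{calendars}: sets of lags
$m_1\ell_1+\dots+m_d\ell_d$ generated by a few periods, in the way that days
and weeks generate the lags $24m_1+168m_2$. We do not assume that the true
pattern is a calendar. We prove that every weighting, however irregular, can be
replaced by one.

Three ingredients are borrowed. Selection among calendars follows \citet{gl}.
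The approximate shift invariance of a random walk comes from the entropy method
of \citet{kv} and \citet{bdky}. Extrapolation from square nodes follows a
construction of \citet{bek}. Replacing an arbitrary set by a progression of
almost periods is in the spirit of \citet{taovu} and \citet{croot}, although we
use neither of their theorems.

The paper makes three contributions.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item We prove an oracle inequality for full-history conditional coverage at a
given time, against all nonnegative lag weights (Theorem~\ref{thm:oracle}). To
our knowledge, it is the first such inequality with a subpolynomial loss.
\item We prove the approximation theorem behind it
(Theorem~\ref{thm:calendar}), a deterministic statement about probability
distributions on the integers.
\item We show that \CMC{} is nearly minimax for each recurrence pattern
separately, given a long enough window (Theorem~\ref{thm:minimax}). We also
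show that the inequality extends neither to signed weights nor to an unknown
window length.
\end{enumerate}

\section{Method}
\label{sec:method}

\subsection{Problem setup}

Let $(R_s)$ be a real sequence adapted to a filtration $(\mathcal F_s)$.
Typically $R_s=|Y_s-\hat\mu_s|$ is the score of a predictable forecast
$\hat\mu_s$. It may also be the response itself, or a residual normalized by
another method such as SMSCP. Write
\[
F_s(x)=\Pr(R_s\le x\mid\mathcal F_{s-1}),\qquad I_s(x)=\mathbf 1\{R_s\le x\}.
\]
The functions $F_s$ may be random, and nothing is assumed about their
evolution. Fix a target time $t$, a window length $4\le n<t$, a level
$1-\alpha\in(0,1)$, a failure probability $\delta\in(0,1)$ and a finite grid
$\X$ of possible cutoffs. Put $\|f\|_\X=\max_{x\in\X}|f(x)|$. Logarithms are
natural.

A \emph{filter} is a real polynomial $a=\sum_{\ell\ge0}a_\ell S^\ell$ in the
backshift operator, acting by $(af)_s=\sum_\ell a_\ell f_{s-\ell}$. Norms of a
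filter are norms of its coefficient vector. Filters commute, and
\begin{equation}
\label{eq:young}
\|ab\|_1\le\|a\|_1\|b\|_1,\qquad \|ab\|_2\le\|a\|_1\|b\|_2 .
\end{equation}
A \emph{weight vector} on $\{1,\dots,L\}$ is a filter whose coefficients form a
probability distribution on that set.

Weighted calibration with weights $w$ estimates $F_t$ by $(wI)_t$. The error is
a bias $((1-w)F)_t$ plus a martingale sum of order $\|w\|_2$. We measure how
well $w$ describes the recurrence by the largest recent bias. More generally,
the \emph{recurrence defect} of weight vectors $w_1,\dots,w_p$ is
\begin{equation}
\label{eq:defect}
\varepsilon_t(w_1,\dots,w_p)=\max_{t-n/2\le s\le t}
\bigl\|\bigl((1-w_1)\cdots(1-w_p)F\bigr)_s\bigr\|_\X .
\end{equation}
The main case is $p=1$. It allows cancellation between lags, and each term in
the maximum is at most the weighted total-variation distance
$\sum_\ell w_\ell\,d_{\rm TV}(F_s,F_{s-\ell})$. Larger $p$ corresponds to
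repeated seasonal differencing with unknown seasons.

\subsection{Calendar construction}

Fix a rank $d\ge1$ and an order $p\ge1$, and set
\begin{equation}
\label{eq:parameters}
M=\lceil n^{1/d}\rceil,\quad K=\lceil10^3d^4M^4\log n\rceil,\quad
\kappa=8d^2K,\quad L=\lfloor n/(p\kappa)\rfloor,\quad A=2\sqrt d .
\end{equation}
We take $n$ large enough that $L\ge1$. The \emph{calendar} with periods
$\lambda=(\ell_1,\dots,\ell_d)\in\{1,\dots,L\}^d$ is the weight vector
\begin{equation}
\label{eq:calendar}
C_\lambda=\prod_{i=1}^d\Bigl(\frac1M\sum_{m=1}^MS^{m\ell_i}\Bigr).
\end{equation}
Its powers $C_\lambda^k$ reach progressively further into the past. We
extrapolate from the powers $k=1,4,\dots,d^2$ back to $k=0$, the target itself:
\begin{equation}
\label{eq:Q}
\psi_\lambda=1-Q(C_\lambda),\qquad
Q(z)=\binom{2d}{d}^{-1}\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}z^{i^2}.
\end{equation}
Since $Q(0)=1$, the filter $\psi_\lambda$ uses only positive lags. Since
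$Q(1)=0$, its coefficients sum to one. The candidate set is
\[
\Psi=\Bigl\{1-\prod_{j=1}^p(1-\psi_{\lambda_j}):
\lambda_1,\dots,\lambda_p\in\{1,\dots,L\}^d\Bigr\}.
\]
It has at most $n^{pd}$ members, each of degree at most $pd^3ML\le n/4$. For
$p=1$ it consists of the filters $\psi_\lambda$.

\subsection{Prediction based on matched calendars}

Given the selected filter $\hat\chi\in\Psi$, define
\begin{equation}
\label{eq:cutoff}
\widehat F_t=(\hat\chi I)_t,\qquad
\hat q_t=\min\{x\in\X:\widehat F_t(x)\ge1-\alpha\},
\end{equation}
with $\min\emptyset=+\infty$. For absolute residuals, the prediction interval
is $[\hat\mu_t-\hat q_t,\hat\mu_t+\hat q_t]$. The coefficients of $\hat\chi$
may be negative, so $\widehat F_t$ need not be monotone. The analysis does not
need it to be.

\subsection{Weight selection}

Let $u=\{\tfrac12\log(4n^{2pd}|\X|/\delta)\}^{1/2}$. For $\chi\in\Psi$, define
a noise allowance and a bias estimate by
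\begin{equation}
\label{eq:selection}
V(\chi)=uA^p\|\chi\|_2,\qquad
\hat b(\chi)=\max_{\chi'\in\Psi}
\bigl\{\|(\chi'(1-\chi)I)_t\|_\X-V(\chi')\bigr\}_+ .
\end{equation}
Thus every candidate $\chi'$ averages the past prediction errors of $\chi$ over
the times that $\chi'$ considers comparable to $t$. We choose $\hat\chi$ to
minimize $\hat b(\chi)+V(\chi)$, breaking ties in a fixed order. All these
filters use only positive lags, so $\hat q_t$ is $\mathcal F_{t-1}$-measurable.
Enumerating the pairs $(\chi,\chi')$ takes $|\X|\,n^{2pd+O(1)}$ arithmetic
operations.

\section{Theoretical Properties of \CMC}
\label{sec:theory}

Put $\Lambda=\{\log(n|\X|/\delta)\}^{1/2}$ and
\begin{equation}
\label{eq:r}
r_t=\kappa^p\inf_{w_1,\dots,w_p}
\Bigl\{\varepsilon_t(w_1,\dots,w_p)+\Lambda\max_j\|w_j\|_2\Bigr\},
\end{equation}
where the infimum is over all weight vectors on $\{1,\dots,L\}$. It is taken
path by path, so the comparison weights may be chosen in hindsight.

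\begin{theorem}[Oracle inequality for all lag weights]
\label{thm:oracle}
For every adapted sequence $(R_s)$, with probability at least $1-\delta$,
\[
\|\widehat F_t-F_t\|_\X\le r_t .
\]
\end{theorem}

Let $g_t$ be the largest mass that $F_t$ gives to one of the intervals into
which $\X$ divides the line, taken closed on the right.

\begin{corollary}[Predictive conditional coverage]
\label{cor:coverage}
On the same event,
\[
1-\alpha-r_t\le\Pr(R_t\le\hat q_t\mid\mathcal F_{t-1})\le1-\alpha+r_t+g_t .
\]
\end{corollary}

For $p=1$, the braces in \eqref{eq:r} contain the usual error bound for
weighted calibration, with the bias maximized over the recent past. The price
of not knowing the weights is $\kappa$, which the rank trades against
computation:
\[
\begin{aligned}
d=\lceil\log n\rceil:&\quad\kappa=O(\log^7n),
 &&\text{time }|\X|\,n^{O(\log n)};\\
d\text{ fixed}:&\quad\kappa=O(n^{4/d}\log n),
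 &&\text{time }|\X|\,n^{2d+O(1)}.
\end{aligned}
\]
Replacing $\delta$ by $\delta/T$ makes the guarantee simultaneous over $T$
target times.

Direct selection from the simplex cannot be analyzed in this way. A union bound
over all sets of $m$ lags multiplies the noise by about $\sqrt{m\log n}$, which
cancels the gain from averaging. The next theorem removes this obstacle: a
family of at most $n^d$ filters does the work of the whole simplex.

\begin{theorem}[Every weighting reduces to a calendar]
\label{thm:calendar}
For every weight vector $w$ on $\{1,\dots,L\}$, there are periods
$\lambda\in\{1,\dots,L\}^d$ and filters $\rho,\tau$ such that
\begin{equation}
\label{eq:division}
1-\psi_\lambda=\rho\,(1-w)+\tau,
\end{equation}
where
\[
\|\psi_\lambda\|_2\le3A\|w\|_2,\qquad
\|\rho\|_1\le AdK/2,\qquad \|\tau\|_1\le A/n .
\]
Both $\rho(1-w)$ and $\tau$ have degree at most $2dKL$.
\end{theorem}

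By \eqref{eq:division}, every bounded sequence that $w$ predicts with small
bias is also predicted with small bias by $\psi_\lambda$. The bound on
$\|\psi_\lambda\|_2$ says that little averaging is lost.

Theorem~\ref{thm:oracle} compares \CMC{} with weighted averages. We next
compare it with arbitrary rules that are told the pattern. For a weight vector
$w$ and $\varepsilon\in(0,1]$, let $\mathcal P(w,\varepsilon)$ consist of the
laws of independent scores $(R_s)_{s\le t}$ on $[0,1]$, with densities at most
$2$, such that
\[
|((1-w)F)_s(x)|\le\varepsilon\qquad\text{for all integers }s\le t
\text{ and all }x.
\]
Define
\[
r^\star(w,\varepsilon)=\inf_{\tilde q}\ \sup_{\mathcal P(w,\varepsilon)}
\E\,|F_t(\tilde q)-(1-\alpha)| .
\]
Here $\tilde q$ may be randomized, may depend on $(w,\varepsilon)$, and may use
the infinite past.

\begin{theorem}[The value of knowing the pattern]
\label{thm:minimax}
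Run \CMC{} with $p=1$, $\X=\{1/n,2/n,\dots,1\}$ and $\delta=1/n$. There is a
constant $C_\alpha$, depending only on $\alpha$, with the following property.
For every $w$ and $\varepsilon$ such that
$n\ge C_\alpha\,\kappa\log n\cdot\deg(w)\,r^\star(w,\varepsilon)/\varepsilon$,
\[
\sup_{\mathcal P(w,\varepsilon)}\E\,|F_t(\hat q_t)-(1-\alpha)|
\le C_\alpha\,\kappa\log n\cdot r^\star(w,\varepsilon).
\]
\end{theorem}

The condition on $n$ has a simple meaning. A bias of $\varepsilon$ per
recurrence accumulates to $r^\star$ after $r^\star/\varepsilon$ recurrences,
and the window must cover that much history with a margin of order
$\kappa\log n$.

Two restrictions in Theorem~\ref{thm:oracle} cannot be removed. The first is
nonnegativity. The following is a coverage version of the lower bound of
\citet{hjno}.

\begin{proposition}[Signed weights are not free]
\label{prop:signed}
For $3\le P\le n$, there is a family of laws of independent scores with the
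following properties. Each member satisfies $(1-w)F=0$ for some real filter $w$
on $\{1,\dots,P\}$ whose coefficients sum to one and which has
$\|w\|_2\le2P^{-1/4}$. Every cutoff based on the last $n$ scores has expected
absolute coverage error at least $c_\alpha\sqrt{P/n}$ on some member, where
$c_\alpha>0$ depends only on $\alpha$.
\end{proposition}

With $P=\lfloor n/\kappa\rfloor$ and $\kappa$ polylogarithmic, the error
exceeds the oracle's $\|w\|_2$ by a factor $n^{1/4-o(1)}$.

The second restriction is that the window is an input. Consider independent
scores that have one law at times $s\equiv t\pmod P$ and a clearly different
law at all other times. Now change the law at time $t$ alone to the common one.
The first sequence has zero defect on every long window, using multiples of
$P$. The second has zero defect on a window shorter than $P$, using consecutive
lags. Their pasts have the same distribution, but their target quantiles
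differ. Hence no rule can compete with the best window and the best weights
together at every time.

\section{Examples}
\label{sec:examples}

\subsection{Hidden dynamics and drifting seasons}

Call a function $\gamma$-smooth if its derivatives up to order
$\lceil\gamma\rceil-1$ are bounded and those of the top order are H\"older with
exponent $\gamma-\lceil\gamma\rceil+1$. Smoothness bounds below are uniform in
the remaining arguments.

\begin{corollary}
\label{cor:examples}
Let $p\ge\gamma>0$. The implied constants below depend only on $p,\gamma,D$ and
the smoothness and covering constants.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item Let $\sigma_{s+1}=U\sigma_s$, where $U$ is an isometry of a metric space
that can be covered by $O(b^{-D})$ sets of diameter $b$ for every $b\le1$. If
$\gamma\le1$ and
$\|F_s-F_{s'}\|_\X\le\operatorname{dist}(\sigma_s,\sigma_{s'})^\gamma$, then
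\[
r_t=O\bigl(\kappa^{p+1}\Lambda\,n^{-\gamma/(2\gamma+D)}\bigr).
\]
\item The same bound holds for every $\gamma$ if $F_s(x)=H(x,s\omega)$, where
$\omega\in(\mathbb R/\mathbb Z)^D$ is arbitrary and $H$ is $\gamma$-smooth in
its second argument.
\item If $F_s(x)=H(x,s\bmod P,s/n)$, where $P\le n$ and $H$ is $\gamma$-smooth
in its last argument, then
\[
r_t=O\bigl(\kappa^{p+1}\Lambda\,(P/n)^{\gamma/(2\gamma+1)}\bigr).
\]
\end{enumerate}
\end{corollary}

The exponent in (a) and (b) is the classical one for regression on an
\emph{observed} $D$-dimensional state \citep{stone}. Here the rule sees neither
the state, the space nor the dynamics, and (b) needs no Diophantine condition.
In (c), the period and the seasonal shape are unknown. The case $P=1$ is smooth
drift without seasonality.

\subsection{The periodic designs of Han and Lin}

In the HomoSin, DualFreq and HeteroSin designs of \citet{smscp}, the responses
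are independent Gaussians. Their means and positive standard deviations are
smooth functions of at most two rotating phases. Take $R_s=Y_s$, a grid of
spacing $1/n$ on $[-\log n,\log n]$, and $\delta=n^{-2}$. Use
\eqref{eq:cutoff} at levels $\alpha/2$ and $1-\alpha/2$ for the two endpoints.
Then Corollary~\ref{cor:examples}(b) applies with every $\gamma$. For each
$\eta>0$, suitable fixed $p$ and $d$ therefore give a polynomial-time interval
whose full-history conditional coverage is within $O(n^{-1/2+\eta})$ of
$1-\alpha$, with probability at least $1-n^{-2}$ at each target time. The rule
is not told that the series is periodic, and no state-information discrepancy
remains.

\section{Conclusion}

When recurrence can be described by nonnegative lag weights, the weights need
not be known. Every such pattern reduces to a calendar, and calendars are few
enough to be compared reliably at a single target time.

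The result is theoretical. The constants in \eqref{eq:parameters} are too large
for practical sample sizes, and we report no experiments. \CMC{} has no exact
finite-sample validity under exchangeability. It also does not subsume SMSCP.
The defect \eqref{eq:defect} concerns the distribution function on the whole
grid, whereas \citet{smscp} need only one quantile to recur. It also uses the
same weights throughout the window, so it need not be small for ARCH or randomly
switching series. We leave open a single-quantile version, and whether a
polylogarithmic price is possible in polynomial time.

\begin{thebibliography}{99}\small
\bibitem[Auer et al.(2023)]{hopcpt} A. Auer, M. Gauch, D. Klotz and S. Hochreiter. Conformal prediction for time series with modern Hopfield networks. \emph{NeurIPS}, 2023.
\bibitem[Barber et al.(2023)]{barber} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Ann. Statist.} 51, 2023.
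\bibitem[Benjamini et al.(2015)]{bdky} I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43, 2015.
\bibitem[Biau and Patra(2011)]{biau} G. Biau and B. Patra. Sequential quantile prediction of time series. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[Borwein et al.(1999)]{bek} P. Borwein, T. Erd\'elyi and G. K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79, 1999.
\bibitem[Croot and Sisask(2010)]{croot} E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem[Goldenshluger and Lepski(2011)]{gl} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 2011.
\bibitem[Halkiewicz(2026)]{halkiewicz} S. M. S. Halkiewicz. Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422, 2026.
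\bibitem[Han et al.(2024)]{arw} E. Han, C. Huang and K. Wang. Distribution-free predictive inference under unknown temporal drift. arXiv:2406.06516, 2024.
\bibitem[Han and Lin(2026)]{smscp} R. Han and L.-H. Lin. State-matched sequence conformal prediction. arXiv:2610.19484, 2026.
\bibitem[Harchaoui et al.(2015)]{hjno} Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovsky. Adaptive recovery of signals by convex optimization. \emph{COLT}, 2015.
\bibitem[Heurich et al.(2026)]{rarecp} M. Heurich, M. Granz and T. Landgraf. RareCP: regime-aware retrieval for efficient conformal prediction. arXiv:2605.08857, 2026.
\bibitem[Jin et al.(2026)]{rccp} S. Jin, K. Kim, J. Lee and Y. Lee. Retrieval-corrected conformal prediction for time series. arXiv:2608.10553, 2026.
\bibitem[Juditsky and Nemirovski(2009)]{jn} A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. \emph{Appl. Comput. Harmon. Anal.} 27, 2009.
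\bibitem[Kaimanovich and Vershik(1983)]{kv} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem[Liang et al.(2026)]{liang} J. Liang, Z. Ren and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.
\bibitem[Lugosi and Matabuena(2025)]{lugosi} G. Lugosi and M. Matabuena. Conformal and kNN predictive uncertainty quantification algorithms in metric spaces. arXiv:2507.15741, 2025.
\bibitem[Ostrovskii(2024)]{ostrovskii} D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.
\bibitem[Ostrovsky et al.(2016)]{ohjn} D. Ostrovsky, Z. Harchaoui, A. Juditsky and A. Nemirovski. Structure-blind signal recovery. \emph{NeurIPS}, 2016.
\bibitem[Stone(1982)]{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
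\bibitem[Tao and Vu(2009)]{taovu} T. Tao and V. Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.} 169, 2009.
\bibitem[Vovk et al.(2005)]{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\appendix
\section{Proofs for Sections~\ref{sec:theory} and~\ref{sec:examples}}

\subsection{Two preliminary lemmas}

\begin{lemma}[Stable extrapolation]
\label{lem:Q}
The polynomial in \eqref{eq:Q} satisfies $\|Q\|_1\le A$. Moreover,
$Q(z)=(z-1)^dQ_1(z)$ for a polynomial $Q_1$ with $\|Q_1\|_1\le A(ed)^d$.
\end{lemma}

\begin{proof}
We have $\|Q\|_1=4^d/\binom{2d}{d}\le2\sqrt d$. For an integer $N\ge0$,
Taylor's formula at $z=1$ reads
\[
z^N=\sum_{b=0}^{d-1}\binom Nb(z-1)^b+(z-1)^dT_N(z),\qquad
T_N(z)=\sum_{k=0}^{N-d}\binom{N-1-k}{d-1}z^k,
\]
where $T_N=0$ if $N<d$. Thus $\|T_N\|_1=\binom Nd$. Substitute $N=i^2$ in
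\eqref{eq:Q}. For $b<d$, the function $i\mapsto\binom{i^2}{b}$ is a polynomial
of degree less than $2d$. The alternating binomial sum is a difference of order
$2d$ and annihilates it. Only the remainders survive, and so
$\|Q_1\|_1\le A\binom{d^2}{d}\le A(ed)^d$.
\end{proof}

\begin{lemma}[Typical lags are almost periods of the walk]
\label{lem:entropy}
Let $w$ be a weight vector on $\{1,\dots,L\}$. Put $\bar w=(1+w)/2$ and
$G=\bar w^K$. Then
\[
\sum_\ell w_\ell\,\|(S^\ell-1)G\|_1\le\sqrt{8\log n/K}.
\]
\end{lemma}

\begin{proof}
Let $H_k$ be the Shannon entropy of $\bar w^k$, which is the law of a sum of $k$
independent steps with law $\bar w$. We have $H_0=0$ and
$H_K\le\log(KL+1)\le\log n$. Hence some $k<K$ satisfies
$H_{k+1}-H_k\le\log n/K$. This increment is the mutual information between one
step and the sum of $k+1$ steps, so
\[
H_{k+1}-H_k=\sum_{\ell\ge0}\bar w_\ell\,
D\bigl(S^\ell\bar w^k\,\big\|\,\bar w^{k+1}\bigr),
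\]
where $D$ denotes relative entropy. The inequalities of Pinsker and Jensen give
\[
\sum_{\ell\ge0}\bar w_\ell\|S^\ell\bar w^k-\bar w^{k+1}\|_1\le\sqrt{2\log n/K}.
\]
Since $\bar w_0=1/2$ and $\bar w_\ell=w_\ell/2$ for $\ell\ge1$,
\[
\sum_{\ell\ge1}w_\ell\|(S^\ell-1)\bar w^k\|_1
\le\|\bar w^k-\bar w^{k+1}\|_1
 +\sum_{\ell\ge1}w_\ell\|S^\ell\bar w^k-\bar w^{k+1}\|_1
\le2\sqrt{2\log n/K}.
\]
Multiplication by $\bar w^{K-k}$ does not increase the $\ell^1$ norm.
\end{proof}

\subsection{Calendar approximation: proof of Theorem~\ref{thm:calendar}}

\paragraph{Good lags.}
Let $G$ be as in Lemma~\ref{lem:entropy} and put $\beta=4\sqrt{8\log n/K}$.
Call a lag $\ell$ \emph{good} if
\[
\|(S^\ell-1)G\|_1\le\beta\qquad\text{and}\qquad w_\ell\le4\|w\|_2^2 .
\]
Draw $\ell$ from $w$. By Markov's inequality, each condition fails with
probability at most $1/4$: use Lemma~\ref{lem:entropy} for the first and
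$\E w_\ell=\|w\|_2^2$ for the second. Thus the good lags have mass at least
$1/2$. The law of $\ell$ conditioned on being good has no atom larger than
$8\|w\|_2^2$.

\paragraph{A calendar that spreads as widely as $w$.}
Draw $\ell_1,\dots,\ell_d$ independently from this conditional law.
Independently, draw $m$ and $m'$ uniformly from $\{1,\dots,M\}^d$. Then
\[
\E\|C_\lambda\|_2^2=\Pr\Bigl\{\sum_{i=1}^d(m_i-m_i')\ell_i=0\Bigr\}.
\]
The event $m=m'$ has probability $M^{-d}\le1/n\le\|w\|_2^2$. Otherwise, choose
$i$ with $m_i\ne m_i'$ and condition on everything except $\ell_i$. At most one
value of $\ell_i$ solves the equation. Therefore
$\E\|C_\lambda\|_2^2\le9\|w\|_2^2$.

Fix good periods $\lambda$ with $\|C_\lambda\|_2\le3\|w\|_2$, and write
$C=C_\lambda$. The filter $\psi_\lambda$ is a combination of positive powers of
$C$, with coefficients of total absolute value at most $A$. By
\eqref{eq:young}, $\|\psi_\lambda\|_2\le A\|C\|_2\le3A\|w\|_2$.

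\paragraph{The remainder.}
The identity $S^{a+b}-1=S^a(S^b-1)+(S^a-1)$ shows that
$\ell\mapsto\|(S^\ell-1)G\|_1$ is subadditive. Each lag in the support of $C$
is a sum of at most $dM$ good lags. Averaging over $C$ gives
\[
\|(C-1)G\|_1\le dM\beta .
\]
Set $\tau=Q(C)G^d$. By Lemma~\ref{lem:Q}, $\tau=Q_1(C)\{(C-1)G\}^d$. Hence
\[
\|\tau\|_1\le A(ed^2M\beta)^d\le AM^{-d}\le A/n .
\]
The middle inequality holds because $128e^2<10^3$, so that the choice of $K$
gives $ed^2M^2\beta\le1$.

\paragraph{The quotient.}
Since $1-\bar w=(1-w)/2$,
\[
1-\psi_\lambda-\tau=Q(C)(1-\bar w^{dK})=\rho\,(1-w),\qquad
\rho=\frac12\,Q(C)\sum_{k=0}^{dK-1}\bar w^k .
\]
Thus $\|\rho\|_1\le AdK/2$. Both $\tau$ and $\rho(1-w)$ have degree at most
$d^3ML+dKL\le2dKL$. \qed

\subsection{Oracle inequality: proof of Theorem~\ref{thm:oracle}}

\paragraph{Concentration.}
For each $x$, the variables $\xi_s(x)=I_s(x)-F_s(x)$ are martingale
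differences, each lying in a predictable interval of length one. For a fixed
filter $a$ on $\{1,\dots,n\}$, the Azuma--Hoeffding inequality gives
\[
\Pr\{|(a\xi)_t(x)|>u\|a\|_2\}\le2e^{-2u^2}.
\]
Apply this to every $x\in\X$ and to the at most $2n^{2pd}$ filters $\chi$ and
$\chi'(1-\chi)$ with $\chi,\chi'\in\Psi$. By Lemma~\ref{lem:Q}, each
$\chi\in\Psi$ satisfies $\|1-\chi\|_1\le A^p$. As $\chi$ has no constant term,
also $\|\chi\|_1\le A^p$. Thus, with probability at least $1-\delta$,
\begin{equation}
\label{eq:event}
\|(\chi\xi)_t\|_\X\le u\|\chi\|_2,\qquad
\|(\chi'(1-\chi)\xi)_t\|_\X\le V(\chi')\qquad\text{for all }\chi,\chi'\in\Psi .
\end{equation}
The rest of the proof is deterministic on this event.

\paragraph{Selection.}
Fix $\chi\in\Psi$, and let
$b=\max_{t-n/4\le s\le t}\|((1-\chi)F)_s\|_\X$. Every $\chi'\in\Psi$ has degree
at most $n/4$, so \eqref{eq:event} implies $\hat b(\chi)\le A^pb$. By
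commutativity, $\hat\chi-\chi=\hat\chi(1-\chi)-\chi(1-\hat\chi)$. The
definitions of $\hat b$ and $\hat\chi$ then give
\[
\|((\hat\chi-\chi)I)_t\|_\X
\le\hat b(\chi)+V(\hat\chi)+\hat b(\hat\chi)+V(\chi)
\le2\{\hat b(\chi)+V(\chi)\}.
\]
Also $\|(\chi I)_t-F_t\|_\X\le b+u\|\chi\|_2$. Together,
\begin{equation}
\label{eq:gl}
\|\widehat F_t-F_t\|_\X\le3A^p\bigl(b+u\|\chi\|_2\bigr).
\end{equation}

\paragraph{Comparison with arbitrary weights.}
Given $w_1,\dots,w_p$, write $\varepsilon$ for their defect and
$v=\max_j\|w_j\|_2$. Let $\psi_j,\rho_j,\tau_j$ be provided by
Theorem~\ref{thm:calendar} for $w_j$, and take $\chi=1-\prod_j(1-\psi_j)$. The
expansion $\chi=\sum_j\psi_j\prod_{i<j}(1-\psi_i)$ gives
$\|\chi\|_2\le3pA^pv$.

Both $1-\psi_j$ and $\rho_j(1-w_j)$ have $\ell^1$ norm at most $2A$, and their
difference has norm at most $A/n$. Replacing the factors one at a time yields
\[
1-\chi=\prod_j\rho_j\cdot\prod_j(1-w_j)+\tau',\qquad
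\|\tau'\|_1\le p(2A)^p/n .
\]
The filters $\prod_j\rho_j$ and $\tau'$ have degree at most $2pdKL\le n/4$.
Evaluating at $s\ge t-n/4$ therefore uses the defect only at times in
$[t-n/2,t]$. Since $0\le F\le1$,
\[
b\le(AdK/2)^p\varepsilon+p(2A)^p/n .
\]
Insert these bounds in \eqref{eq:gl}, and use $A^2=4d$, $1/n\le v$,
$\Lambda\ge1$ and $u\le\sqrt{2pd}\,\Lambda$. This gives
\[
\|\widehat F_t-F_t\|_\X
\le3(2d^2K)^p\varepsilon
+\bigl\{3p(8d)^p+9p\sqrt{2pd}\,(4d)^p\bigr\}\Lambda v
\le\kappa^p(\varepsilon+\Lambda v),
\]
where the last step uses $K\ge10^3$. The event \eqref{eq:event} does not depend
on the weights, so we may take the infimum. \qed

\subsection{Predictive coverage: proof of Corollary~\ref{cor:coverage}}

The conditional coverage equals $F_t(\hat q_t)$. Extend $\widehat F_t$ and
$F_t$ by the values $0$ at $-\infty$ and $1$ at $+\infty$. Let $x^-$ be the
predecessor of $\hat q_t$ in $\X\cup\{\pm\infty\}$. Then
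$\widehat F_t(x^-)<1-\alpha\le\widehat F_t(\hat q_t)$. By
Theorem~\ref{thm:oracle}, $F_t(\hat q_t)\ge1-\alpha-r_t$ and
$F_t(\hat q_t)\le F_t(x^-)+g_t\le1-\alpha+r_t+g_t$. \qed

\subsection{A testing bound}

Let $\alpha'=\min(\alpha,1-\alpha)$ and $\zeta(x)=\min(x,1-x)$. For a sequence
$\theta$ with $|\theta_s|\le1/2$, let $P_\theta$ be the law of independent
scores with
\[
F_s(x)=x+\theta_s\zeta(x),\qquad 0\le x\le1 .
\]
Their densities lie in $[1/2,3/2]$.

\begin{lemma}
\label{lem:test}
Let $\theta,\theta'$ be independent draws from a prior under which
$\theta_t=a\ge0$. Let $J$ be a set of past times on which only finitely many
coordinates can be nonzero. If $\E\exp(\sum_{s\in J}\theta_s\theta_s')\le2$,
then every cutoff based on $(R_s)_{s\in J}$ has expected absolute coverage
error at least $\alpha'a/16$, either under $P_0$ or on average under the prior.
\end{lemma}

\begin{proof}
We may restrict the cutoff $q$ to $[0,1]$. If $\zeta(q)\ge\alpha'/4$, its
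coverages under the two hypotheses differ by at least $\alpha'a/4$. Otherwise
its error under $P_0$ is at least $3\alpha'/4$. In either case the two errors
sum to at least $\alpha'a/4$.

The chi-squared divergence of the mixture from $P_0$ on the observed scores is
$\E\prod_{s\in J}(1+\theta_s\theta_s')-1\le1$. Their total variation distance
is therefore at most $1/2$. Integrating against the smaller of the two
densities shows that the two expected errors sum to at least $\alpha'a/8$.
\end{proof}

\subsection{Known patterns: proof of Theorem~\ref{thm:minimax}}

Write $r^\star=r^\star(w,\varepsilon)$ and $N=\lceil\log n\rceil+1$. For
$m\ge1$ define
\[
\nu_m=\frac1m\sum_{k=1}^mw^k,\qquad v_m=\|\nu_m^N\|_2,\qquad
m_0=\Bigl\lfloor\frac{n}{\kappa N\deg(w)}\Bigr\rfloor .
\]

\paragraph{Lower bounds on $r^\star$.}
Lemma~\ref{lem:test} with $\theta_s=(\varepsilon/3)\mathbf 1\{s=t\}$ gives
$r^\star\ge\alpha'\varepsilon/48$. We claim also that
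\begin{equation}
\label{eq:lower}
r^\star\ge\frac{\alpha'}{48}\min(m\varepsilon,v_m)\qquad(1\le m\le m_0).
\end{equation}
Put $\nu=\nu_m$. The weight vector $\nu^N$ has degree at most $n$, so
$v_m\ge n^{-1/2}>e^{-(N-1)}$. Since $\|\nu\|_2\le1$, some $1\le i<N$ satisfies
$\|\nu^i\|_2\le e\|\nu^{i+1}\|_2$. Let $\mu=\nu^{i+1}$, so that
$\|\mu\|_2\ge v_m$. Define finitely supported sequences on $\mathbb Z$ by
\[
f_s=\mu_{t-s}/\|\mu\|_2^2,\qquad \varphi=\mu f .
\]
Then $\varphi_t=1$. The Cauchy--Schwarz inequality gives $0\le\varphi\le1$, and
\eqref{eq:young} gives $\|\varphi\|_2\le\|f\|_2\le1/v_m$. Because
$(1-w)\nu=(w-w^{m+1})/m$,
\[
\|(1-w)\varphi\|_\infty
\le\frac2m\|\nu^if\|_\infty
\le\frac2m\,\frac{\|\nu^i\|_2}{\|\mu\|_2}\le\frac{2e}m .
\]
Take $\theta=a\varphi$ with $a=\min(m\varepsilon,v_m)/3$. As $\zeta\le1/2$,
both $P_0$ and $P_\theta$ belong to $\mathcal P(w,\varepsilon)$. Also
$\|\theta\|_2^2\le1/9$, so Lemma~\ref{lem:test} proves \eqref{eq:lower}.

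\paragraph{Balancing.}
For $C_\alpha$ large enough, the condition on $n$ ensures
$m_0\ge50r^\star/(\alpha'\varepsilon)>1$. If $m_0\varepsilon<v_{m_0}$, then
\eqref{eq:lower} would give $r^\star\ge(50/48)r^\star$, which is impossible.
Hence there is a smallest $m\le m_0$ with $v_m\le m\varepsilon$. Apply
\eqref{eq:lower} at $m-1$ if $m>1$, and use $r^\star\ge\alpha'\varepsilon/48$
if $m=1$. In both cases,
\[
n^{-1/2}\le v_m\le m\varepsilon\le96\,r^\star/\alpha' .
\]

\paragraph{Upper bound.}
The weight vector $\nu_m^N$ has degree at most $n/\kappa$, so it is admissible
in \eqref{eq:r}. It is an average of powers $w^k$ with $k\le Nm$. Since
$1-w^k=(1-w)\sum_{j<k}w^j$, its defect on $\mathcal P(w,\varepsilon)$ is at
most $Nm\varepsilon$. Here $g_t\le2/n$ and $\Lambda=\sqrt{3\log n}$.
Corollary~\ref{cor:coverage} bounds the expected error by
\[
\kappa(Nm\varepsilon+\Lambda v_m)+3/n\le C_\alpha\,\kappa\log n\cdot r^\star .
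\qed
\]

\subsection{Signed weights: proof of Proposition~\ref{prop:signed}}

Let $k=\lfloor\sqrt{(P-1)/2}\rfloor$. Divide $\{1,\dots,k^2\}$ into $k$ blocks
of size $k$. Form $\Omega$ by drawing one element uniformly and independently
from each block, and put
\[
\theta_{t-\ell}=\frac1{2\sqrt n}\sum_{j\in\Omega}\cos\frac{2\pi j\ell}P,
\qquad
w=\frac1P\sum_{\ell=1}^P\Bigl(1+2\sum_{j\in\Omega}\cos\frac{2\pi j\ell}P\Bigr)S^\ell .
\]
Then $|\theta_s|\le\theta_t=k/(2\sqrt n)\le1/2$. All frequencies are below
$P/2$, so orthogonality shows that $w$ reproduces both $\theta$ and the
constants. It also gives $\|w\|_2^2=(1+2k)/P\le4P^{-1/2}$. The required family
consists of these laws $P_\theta$ and $P_0$.

Give the rule the last $n'$ scores, where $n'\in[n,2n]$ is a multiple of $P$.
Over these times, two independent draws satisfy
\[
\sum_s\theta_s\theta_s'=\frac{n'}{8n}|\Omega\cap\Omega'|
\le\frac14|\Omega\cap\Omega'| .
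\]
The size of the intersection is binomial with parameters $k$ and $1/k$.
Therefore $\E\exp(\sum_s\theta_s\theta_s')\le\exp(e^{1/4}-1)<2$.
Lemma~\ref{lem:test} gives an error of at least
$\alpha'k/(32\sqrt n)\ge c_\alpha\sqrt{P/n}$. \qed

\subsection{Examples: proof of Corollary~\ref{cor:examples}}

We take $w_1=\dots=w_p=w$. The choice $w=S$ always gives
$r_t\le\kappa^p(2^p+\Lambda)$. This proves the claims when $L$ is bounded in
(a) or (b), and when the integer $m$ below is zero in (c).

For (a), let $b=L^{-1/(2\gamma+D)}$. Among any $L+1$ consecutive states, at
least a constant multiple of $Lb^D$ lie in one set of diameter $b$. Subtract
the smallest of their time indices from the others. For large $L$, this gives
at least a constant multiple of $Lb^D$ lags in $\{1,\dots,L\}$. Since $U$ is an
isometry, each satisfies $\operatorname{dist}(\sigma_s,\sigma_{s-\ell})\le b$
for every $s$. Uniform weights on these lags have defect $O(b^\gamma)$ and
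\[
\|w\|_2=O\bigl((Lb^D)^{-1/2}\bigr)=O(b^\gamma).
\]
Now use $L\ge n/(2p\kappa)$.

For (b), use the same lags for the rotation by $\omega$. Then $((1-w)^pF)_s$ is
an average of $p$-fold mixed differences of $H(x,\cdot)$, with steps of size at
most $b$. Each is $O(b^\gamma)$ because $p\ge\lceil\gamma\rceil$.

For (c), take uniform weights on $\{P,2P,\dots,mP\}$, where
$m=\lfloor(n/P)^{2\gamma/(2\gamma+1)}/(p\kappa)\rfloor$. Then $mP\le L$. These
lags preserve $s\bmod P$, so the defect is $O((mP/n)^\gamma)$, while
$\|w\|_2=m^{-1/2}$. Substitution in \eqref{eq:r} finishes the proof. \qed

\end{document}
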